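\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,tcolorbox,graphicx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{SecGDA: Adaptive Gradient Descent Ascent with Optimal Deterministic
Complexity for Nonconvex CVaR and $\chi^2$-Robust Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that adaptive matrices improve the known gradient complexity of nonconvex
robust learning by polynomial factors. The problem is to minimize the worst
reweighting of $n$ smooth Lipschitz losses. One query returns the two exact partial
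gradients, that is, the loss values and one weighted gradient. We give a single-loop
method, SecGDA, whose matrices track the Jacobian of the losses by secant updates.
For a CVaR uncertainty set of fixed level, it finds an $\epsilon$-stationary point of
the Moreau envelope with $O(\epsilon^{-7/3})$ queries, in place of
$\tilde O(\epsilon^{-3})$. For a $\chi^2$ penalty with condition number
$\kappa=O(\epsilon^{-3})$, it needs $O(\epsilon^{-2}+\kappa^{1/3}\epsilon^{-5/3})$
queries, in place of $\tilde O(\sqrt\kappa\,\epsilon^{-2})$. Neither bound depends on
$n$ or on the dimension. We prove that both are optimal up to constants among
deterministic algorithms when $n$ and the dimension are polynomially large. For the
unconstrained maximum of $n$ losses, we show in the same regime that the deterministic
complexity is $\tilde\Theta(\epsilon^{-8/3})$. A second method, SkGDA, uses random
adaptive matrices and needs only $\tilde O(\epsilon^{-5/2})$ queries, so randomization
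gives a polynomial speedup on this problem.
\end{abstract}

\section{Introduction}

We study the minimax problem
\begin{equation}\label{eq:P}
\min_{x\in\X}\max_{y\in\Y}\ f(x,y)=\sum_{i=1}^n y_if_i(x)-\psi(y).
\end{equation}
The losses $f_i$ are $G$-Lipschitz, $L$-smooth and possibly nonconvex. The set
$\X\subseteq\R^d$ is closed and convex, $\Y$ is a closed convex subset of the
probability simplex $\Pi\subset\R^n$, and $\psi$ is a known convex function. We write
$F(x)=\max_{y\in\Y}f(x,y)$. A gradient descent ascent (GDA) method learns about the
losses through $\sum_iy_i\nabla f_i(x)$ and $(f_1(x),\dots,f_n(x))$. We call one exact
evaluation of this pair a \emph{query}. Two applications explain the problem and this
measure of cost.

\textbf{1) Robust Federated Averaging.}
Here $f_i$ is the loss of client $i$ \citep{deng}. A query is one round in which the
server receives a number from each client and a single aggregated gradient. Standard
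models of robustness \citep{levy} are the conditional value at risk (CVaR) set and the
$\chi^2$ penalty,
\begin{equation}\label{eq:models}
\Y_\alpha=\{y\in\Pi:\ \alpha n y_i\le1\ \text{for all }i\},\qquad
\psi_\lambda(y)=\frac{\lambda n}{2}\Big\|y-\frac{\mathbf 1}{n}\Big\|^2 .
\end{equation}
For $\lambda>0$ the problem is nonconvex-strongly-concave. After balancing the scales
of $x$ and $y$, its condition number is of order $\kappa=1+G^2/(L\lambda)$.

\textbf{2) Fair Classification.}
Here $f_i$ is the loss of a network on category $i$ \citep{nouiehed}, and a query is one
forward and one backward pass. The choice $\Y=\Y_0=\Pi$, $\psi=0$ gives the finite
maximum $F=\max_if_i$.

\begin{table}[t]
\centering
\caption{\textbf{Query complexity} of finding an $\epsilon$-stationary point of Problem
\eqref{eq:P} with exact gradients. The constants $G,L$ and the initial gap are fixed.
Lower bounds are for \textbf{deterministic} algorithms and polynomially large $n,d$.}
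\label{tab:1}
\resizebox{\textwidth}{!}{
\begin{tabular}{l|l|l|l}
\hline
\textbf{Setting}&\textbf{Reference}&\textbf{Upper bound}&\textbf{Lower bound (Theorem \ref{th:4})}\\\hline
$\chi^2$ penalty,&\citet{lin}&$\tilde O(\sqrt\kappa\,\epsilon^{-2})$&\\
$\kappa=O(\epsilon^{-3})$&SecGDA (Theorems \ref{th:1}, \ref{th:2})&$O(\epsilon^{-2}+\kappa^{1/3}\epsilon^{-5/3})$&$\Omega(\epsilon^{-2}+\kappa^{1/3}\epsilon^{-5/3})$\\\hline
CVaR,&\citet{dp,theku}&$\tilde O(\epsilon^{-3})$&\\
fixed $\alpha\in(0,\frac12]$&SecGDA (Theorem \ref{th:1})&$O(\epsilon^{-7/3})$&$\Omega(\epsilon^{-7/3})$\\\hline
Finite maximum,&\citet{theku,zhao}&$\tilde O(\min\{n\epsilon^{-2},\epsilon^{-3}\})$&\\
$\X=\R^d$&Corollary \ref{cor:1}, using \citet{kos26}&$\tilde O(\epsilon^{-8/3})$&$\Omega(\epsilon^{-8/3})$\\
&SkGDA, randomized (Theorem \ref{th:3})&$\tilde O(\epsilon^{-5/2})$&\\\hline
\end{tabular}}
\end{table}

Both applications appear in the work of \citet{huang}, whose AdaGDA methods give each
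player an adaptive matrix. That analysis covers general stochastic
nonconvex-strongly-concave problems. As its authors point out, its best rate equals
that of a non-adaptive method, and they expect adaptivity to improve rates only under
extra conditions such as sparsity. This leaves the following question.
\begin{tcolorbox}
\textbf{Can adaptive matrices reduce the gradient complexity of Problem \eqref{eq:P}
for arbitrary smooth Lipschitz losses, and how far?}
\end{tcolorbox}

We answer it for exact gradients. With $G$, $L$ and the initial gap fixed, our
contributions are as follows (see Table \ref{tab:1}).
\begin{itemize}
\item[(1)] We propose SecGDA, a deterministic single-loop method that allows constraints
on both variables. When $\lambda+\alpha\epsilon^2\gtrsim\epsilon^4$, it solves the models
\eqref{eq:models} with
\[
O\Big(\epsilon^{-2}\Big[1+\Big(\frac{\epsilon}{\lambda+\alpha\epsilon^2}\Big)^{1/3}\Big]\Big)
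\]
queries. In particular, the condition number disappears from the bound once
$\epsilon\lesssim1/\kappa$.
\item[(2)] We prove a matching lower bound for all deterministic algorithms, for large
$n$ and $d$, whenever $\alpha\le\frac12$ and $\lambda+\alpha\epsilon^2\gtrsim\epsilon^3$.
Below that threshold, which includes the finite maximum, the lower bound is
$\Omega(\epsilon^{-8/3})$.
\item[(3)] We propose SkGDA, a randomized method for $\X=\R^d$. It needs
$\tilde O(\epsilon^{-5/2})$ queries for every $\Y$ and $\psi$, and so beats every
deterministic algorithm on the finite maximum.
\end{itemize}

These results count queries. Computation with known matrices, $\X$, $\Y$ and $\psi$ is
not charged, and we make no claim about running time or stochastic oracles. The
$\Omega(\sqrt\kappa\,\epsilon^{-2})$ bound for general nonconvex-strongly-concave
problems is not contradicted, because it concerns a larger class. We use a feature that
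Problem \eqref{eq:P} has automatically: the rows of its Jacobian are bounded and change
slowly with $x$.

\section{Related Works}

\subsection{Minimax Optimization Methods}
For general nonconvex-strongly-concave problems, \citet{lin} obtained
$\tilde O(\sqrt\kappa\,\epsilon^{-2})$, and \citet{zhang21} and \citet{li} proved the
corresponding lower bounds; see also \citet{wu26b}. Recent stochastic lower bounds are
due to \citet{zhou} and \citet{zhang26}. Without strong concavity, the rate
$\tilde O(\epsilon^{-3})$ appears in \citet{dp}, \citet{theku} and \citet{zhao}, and
\citet{wu26a} study lower bounds for the general class. Forming the whole Jacobian at
each step gives $\tilde O(n\epsilon^{-2})$ \citep{theku}, which is preferable for very
small $n$. \citet{zhang20} reach $O(\epsilon^{-2})$ for the finite maximum under strict
complementarity, with instance-dependent constants. We borrow their slowly moving
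proximal anchor.

Our lower bound uses the zero-chains, resisting rotations and soft projections of
\citet{carmon}, and gates of the kind used by \citet{arjevani}. Inserting a linear chain
between nonconvex links follows \citet{zhang21} and \citet{li}. Hiding dual directions in
vectors with small entries follows \citet{ks}. The new difficulty is that every loss must
stay Lipschitz and smooth, however long the chain is.

\subsection{Adaptive Matrix Methods}
The matrices in \citet{huang} descend from AdaGrad \citep{duchi}. Ours are closer to
secant updates \citep{broyden}, which \citet{jiang} combined with extragradient steps and
online learning for monotone equations. \citet{liu} exploit decaying Hessian spectra in
minimization.

The closest work is that of \citet{kos25,kos26}, who solve matrix games with
$\tilde O(\epsilon^{-2/3})$ matrix-vector products. Each step of their inner method
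either makes progress or reduces the Frobenius error of a model of the matrix. SecGDA
uses this dichotomy of theirs. Applying their solver afresh to each linearization of the
finite maximum gives $\tilde O(\epsilon^{-8/3})$. Our smaller exponents come from keeping
the matrix while the Jacobian drifts. We account for the drift as in dynamic regret
\citep{zinkevich}. SkGDA combines sketched preconditioners \citep{rt} with lazy updates
\citep{doikov}.

\subsection{Notations}
Let $c(x)=(f_1(x),\dots,f_n(x))$, with Jacobian $J(x)\in\R^{n\times d}$. For $z=(x,y)$
in $\X\times\Y$, a query returns $g(z)=(J(x)^Ty,-c(x))$. For $M\in\R^{n\times d}$ and
$h=(h_x,h_y)$, put $\mathsf S_Mh=(M^Th_y,-Mh_x)$. The norm $\|\cdot\|$ is Euclidean or
spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\|z\|_\Lambda^2=z^T\Lambda z$.
Euclidean projection is denoted by $\mathcal P$. A function is $L$-smooth if its gradient
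is $L$-Lipschitz. In theorems and proofs, $O(\cdot)$ and $\asymp$ hide absolute constants.
The notation $\tilde O(\cdot)$ also hides logarithms, including those of $n$ and $d$.

\section{Adaptive Gradient Descent Ascent Methods}

\subsection{SecGDA Algorithm}
SecGDA (secant GDA, Algorithm \ref{alg:1}) keeps an iterate $z_t=(x_t,y_t)$, an anchor
$a_t\in\R^d$ and a model $M_t$ of the Jacobian. Its parameters are
\begin{equation}\label{eq:par}
r=\frac{\epsilon}{16L},\qquad \nu=\alpha Lr^2,\qquad \mu=\lambda+\nu,\qquad
\tau=4+8r\sqrt{\frac L\mu}+4\Big(\frac{Gr}{\mu}\Big)^{1/3}.
\end{equation}
Set $\Lambda=\mathrm{diag}(LI_d,\mu nI_n)$ and $\bar\psi(y)=\psi(y)+\frac{\nu n}2\|y\|^2$.
Let $\X_t=\{x\in\X:\|x-x_t\|\le r\}$. The trial point $\tilde z_t$ is the saddle point on
$\X_t\times\Y$ of the known function
\begin{align}\label{eq:model}
&\ip{J(x_t)^Ty_t}{x}+\ip{c(x_t)}{y}+\ip{y-y_t}{M_t(x-x_t)}+L\|x-a_t\|^2-\bar\psi(y)\nonumber\\
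&\qquad+\frac{\tau L}2\|x-x_t\|^2-\frac{\tau\mu n}2\|y-y_t\|^2 .
\end{align}
To see the adaptive matrices, take $\psi=\psi_\lambda$ and ignore the constraints.
Eliminating either variable then gives a step in the other, preconditioned by
\[
A_t=(\tau+2)LI_d+\frac{M_t^TM_t}{(\tau+1)\mu n}\qquad\text{or}\qquad
B_t=(\tau+1)\mu nI_n+\frac{M_tM_t^T}{(\tau+2)L}.
\]
If the model predicts the gradient at $\tilde z_t$ well, line 8 applies the correction of
\citet{tseng00}. Otherwise line 6 gives the model a rank-two update.

\begin{algorithm}[t]
\caption{SecGDA Algorithm (variables that are not assigned keep their values)}
\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_1\in\X$ and the parameters \eqref{eq:par};
\STATE \textbf{Initialize:} $y_1=\arg\max_{y\in\Y}\{\ip{c(x_1)}y-\bar\psi(y)\}$,
$a_1=x_1+J(x_1)^Ty_1/(2L)$, $M_1=0$;
\FOR{$t=1,2,\dots$}
\STATE Compute $\tilde z_t$ from \eqref{eq:model}, $h=\tilde z_t-z_t$ and
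$e=g(\tilde z_t)-g(z_t)-\mathsf S_{M_t}h$;
\IF{$\|e\|_{\Lambda^{-1}}>\frac\tau2\|h\|_\Lambda$}
\STATE \emph{Learning step:} let $M_{t+1}$ be the projection of
$M_t+\dfrac{\mu n\,h_ye_x^T-L\,e_yh_x^T}{2\|h\|_\Lambda^2}$ onto $\{\|M\|_F\le\sqrt nG\}$;
\ELSE
\STATE \emph{Moving step:} $z_{t+1}=\mathcal P_{\X\times\Y}(\tilde z_t-\Lambda^{-1}e/\tau)$;
\STATE If the anchor has never equalled $x_1$, move it toward $x_1$ by
$\min\{\frac r{4\tau},\|a_t-x_1\|\}$;
\STATE otherwise, if $\|x_{t+1}-a_t\|>2r$, move it toward $x_{t+1}$ by $\frac r{4\tau}$;
\STATE otherwise \textbf{output} $a_t$ and stop.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{SkGDA Algorithm}
On the whole simplex, the weights can move to new losses at every step, so a small
average error over the rows of $M_t$ is not enough. SkGDA (sketched GDA, Algorithm
\ref{alg:2}) instead learns about all rows at once. Let $\X=\R^d$. Each entry of
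$(c(x+su)-c(x))/s$ is within $Ls\|u\|^2/2$ of the corresponding entry of $J(x)u$. One
extra query therefore gives $J(x)u$ to any prescribed accuracy.

At $x_t$, the method approximately minimizes the dual of a prox-linear step,
\begin{equation}\label{eq:dual}
D_t(y)=\tfrac12\|J(x_t)^Ty\|^2+\Psi_t(y),\qquad
\Psi_t(y)=3L\big(\psi(y)-\ip{c(x_t)}y\big).
\end{equation}
It uses the accelerated scheme of \citet{nesterov} and \citet{tseng08}, with the adaptive
matrix $YY^T$ added to the entropy. For a failure probability $\zeta\in(0,\frac12)$, a
bound $\Delta$ on the initial gap and a large absolute constant $C$, the parameters are
\begin{equation}\label{eq:par2}
\theta=\sqrt{G\epsilon},\quad T=\Big\lceil\frac{640L\Delta}{\epsilon^2}\Big\rceil+1,\quad
m=\Big\lceil\frac{CG}\epsilon\ln\frac{2nT}\zeta\Big\rceil,\quad
N=\Big\lceil\sqrt{\frac{CG}{\epsilon}\ln(2n)}\Big\rceil .
\end{equation}

\begin{algorithm}[t]
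\caption{SkGDA Algorithm}
\label{alg:2}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_1\in\R^d$, any $y\in\Y$, and the parameters \eqref{eq:par2};
\FOR{$t=1,\dots,T$}
\IF{$t=1$ or $L\|x_t-\bar x\|>\theta/3$}
\STATE Set $\bar x=x_t$ and draw $\Xi\in\R^{d\times m}$ with independent
$\mathcal N(0,1/m)$ entries;
\STATE Compute $Y\in\R^{n\times m}$ such that each row of $Y-J(\bar x)\Xi$ has norm at most $\theta/3$;
\ENDIF
\FOR{two passes}
\STATE Set $y^0=y$, $\omega(u)=\|Y^T(u-y^0)\|^2+2\theta^2\sum_lu_l\ln(nu_l)$ and
$u^0=\arg\min_\Y\omega$;
\FOR{$i=1,\dots,N$, with $\eta_i=2/(i+1)$,}
\STATE $p^i=(1-\eta_i)y^{i-1}+\eta_iu^{i-1}$; compute $w^i$ with
$\|w^i-J(x_t)J(x_t)^Tp^i\|_\infty\le\epsilon^2/C$;
\STATE $u^i=\arg\min_{u\in\Y}\{\omega(u)+\sum_{j\le i}\frac j2(\ip{w^j}u+\Psi_t(u))\}$;
\quad $y^i=(1-\eta_i)y^{i-1}+\eta_iu^i$;
\ENDFOR
\STATE $y=y^N$;
\ENDFOR
\STATE $x_{t+1}=x_t-J(x_t)^Ty/(3L)$; if $\|x_{t+1}-x_t\|\le\epsilon/(8L)$,
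\textbf{output} $x_t$ and stop.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
This section states the results. The Appendix contains the proofs.

\subsection{Assumptions}
\begin{assumption}\label{as:1}
On $\X$, each $f_i$ is $L$-smooth and satisfies $\|\nabla f_i\|\le G$.
\end{assumption}
\begin{assumption}\label{as:2}
The function $\psi$ is continuous on $\Y$. For known $\lambda,\alpha\ge0$, the function
$\psi(y)-\frac{\lambda n}2\|y\|^2$ is convex and $\alpha n\|y\|^2\le1$ on $\Y$.
\end{assumption}
\begin{assumption}\label{as:3}
The initial point satisfies $F(x_1)-\inf_\X F\le\Delta$.
\end{assumption}
With $\lambda=\alpha=0$, Assumption \ref{as:2} holds for every $\Y$ and every continuous
convex $\psi$. It holds for \eqref{eq:models} with the same $\lambda$ and $\alpha$. For
the $\chi^2$ ball $n\|y-\mathbf 1/n\|^2\le\varrho$, it holds with $\alpha=1/(1+\varrho)$.

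\subsection{Convergence Metrics}
The function $F$ is $L$-weakly convex and may be nonsmooth. As in \citet{dd}, we use the
gradient norm of its Moreau envelope:
\[
\St(a)=2L\|a-\hat x(a)\|,\qquad \hat x(a)=\arg\min_{x\in\X}\{F(x)+L\|x-a\|^2\}.
\]
A point $a$ is $\epsilon$-stationary if $\St(a)\le\epsilon$. When $\lambda>0$, $F$ is
$L\kappa$-smooth, and we also use the gradient mapping
\[
\mathcal G(x)=L\kappa\Big(x-\mathcal P_\X\Big(x-\frac{\nabla F(x)}{L\kappa}\Big)\Big).
\]
For $\X=\R^d$ it equals $\nabla F(x)$.

\subsection{Convergence Analysis of the SecGDA Algorithm}
\begin{theorem}\label{th:1}
Let Assumptions \ref{as:1}--\ref{as:3} hold, let $0<\epsilon\le\min\{G,L\Delta/G\}$, and
suppose $L\lambda+\alpha\epsilon^2\ge\epsilon^4/G^2$. Then Algorithm \ref{alg:1} outputs
$a\in\X$ with $\St(a)\le\epsilon$, and its number of queries is
\[
O\bigg(\frac{L\Delta}{\epsilon^2}
\bigg[1+\Big(\frac{G\epsilon}{L\lambda+\alpha\epsilon^2}\Big)^{1/3}\bigg]\bigg).
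\]
\end{theorem}

\begin{theorem}\label{th:2}
Let the conditions of Theorem \ref{th:1} hold with $\alpha=0$. Instead of stopping,
continue Algorithm \ref{alg:1} with a frozen anchor for $\lceil2\tau\ln\kappa\rceil$ more
moving steps. The last iterate $x$ satisfies $\|\mathcal G(x)\|\le\epsilon$, and the total
number of queries is
\[
O\bigg(\frac{L\Delta}{\epsilon^2}\Big[1+\Big(\frac{\kappa\epsilon}{G}\Big)^{1/3}\Big]\bigg).
\]
\end{theorem}

\begin{remark}
The cube root comes from a balance. Advancing the anchor by $r$ takes $O(\tau)$ moving
steps. Meanwhile the mean squared error of the rows of $M_t$ grows by $O(GLr)$, and each
learning step removes $\Omega(L\mu\tau^2)$ of it. The amortized cost is thus
$O(\tau+Gr/(\mu\tau^2))$. For $\epsilon\le G/\kappa$, Theorem \ref{th:2} gives
$O(L\Delta/\epsilon^2)$, the cost of minimizing a single smooth loss.
\end{remark}

\subsection{Convergence Analysis of the SkGDA Algorithm}
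\begin{theorem}\label{th:3}
Let $\X=\R^d$, let Assumptions \ref{as:1}--\ref{as:3} hold with $\lambda=\alpha=0$, and
let $0<\epsilon\le\min\{G,L\Delta/G\}$. With probability at least $1-\zeta$, Algorithm
\ref{alg:2} outputs $x$ with $\St(x)\le\epsilon$, and its number of queries is
\[
O\bigg(\frac{L\Delta\sqrt G}{\epsilon^{5/2}}\ln\frac{2nT}\zeta\bigg).
\]
\end{theorem}

\subsection{Lower Bound for Deterministic Algorithms}
A deterministic algorithm may choose each query in $\X\times\Y$, and its output, as any
function of the earlier answers and the problem parameters. No linear-span condition is
imposed.

\begin{theorem}\label{th:4}
There is an absolute constant $c_0>0$ with the following property. Let $G,L,\Delta>0$,
$\lambda\ge0$, $0\le\alpha\le\frac12$ and
$0<\epsilon\le c_0\min\{L\Delta/G,\ G^3/(L\Delta)\}$. There are $n$ and $d$, polynomial
in $G/\epsilon$, such that the following holds for $\X=\R^d$, $\Y=\Y_\alpha$,
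$\psi=\psi_\lambda$ and $x_1=0$. For every deterministic algorithm making at most
\[
c_0\,\frac{L\Delta}{\epsilon^2}
\bigg[1+\Big(\frac{G\epsilon}{L\lambda+\alpha\epsilon^2+\epsilon^3/G}\Big)^{1/3}\bigg]
\]
queries, there are losses satisfying Assumptions \ref{as:1} and \ref{as:3} on which its
output $x$ has $\St(x)>\epsilon$. If $\lambda>0$, then also $\|\nabla F(x)\|>\epsilon$.
\end{theorem}

\begin{remark}
For these $\epsilon$ and $\alpha$, Theorem \ref{th:1} is therefore optimal among
deterministic algorithms, jointly in $G,L,\Delta,\lambda,\alpha$ and $\epsilon$, whenever
$L\lambda+\alpha\epsilon^2\ge\epsilon^3/G$. Theorem \ref{th:2} is optimal whenever
$L\lambda\ge\epsilon^3/G$.
\end{remark}

\begin{corollary}\label{cor:1}
Consider $F=\max_if_i$ on $\R^d$ under Assumptions \ref{as:1} and \ref{as:3}, with
$\epsilon,n,d$ as in Theorem \ref{th:4}. The deterministic query complexity of finding an
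$\epsilon$-stationary point is $\tilde\Theta(L\Delta G^{2/3}\epsilon^{-8/3})$. A randomized
algorithm succeeds with probability $0.99$ using $\tilde O(L\Delta G^{1/2}\epsilon^{-5/2})$
queries.
\end{corollary}

\section{Conclusions}
For robust learning with many smooth Lipschitz losses and exact gradients, matrices that
are reused along the trajectory improve the known exponents of both $\kappa$ and
$1/\epsilon$. The resulting bounds for CVaR sets and $\chi^2$ penalties are optimal among
deterministic methods in the ranges stated above. For the finite maximum, random matrices
beat every deterministic method. We have not determined the optimal randomized complexity,
or whether similar gains are possible with stochastic gradients.

\appendix
\section{Appendix}
We quote two results. The first is used only for Theorem \ref{th:3}, and the second only
for the deterministic upper bound in Corollary \ref{cor:1}.

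\begin{lemma}[\citealp{liaw}]\label{lem:dev}
Let $K\subset\R^d$ be bounded and symmetric, and let $\Xi\in\R^{d\times m}$ have independent
$\mathcal N(0,1/m)$ entries. For $s\ge0$, with probability at least $1-2e^{-s^2}$,
\[
\sup_{v\in K}\big|\|\Xi^Tv\|-\|v\|\big|\le\frac{O(1)}{\sqrt m}
\Big(\mathbb E_{\xi\sim\mathcal N(0,I_d)}\sup_{v\in K}\ip\xi v+s\sup_{v\in K}\|v\|\Big).
\]
\end{lemma}

\begin{lemma}[\citealp{kos26}, Theorem 1.2]\label{lem:kos}
Let the rows of a matrix $A$ have norm at most $1$. A deterministic algorithm finds $v$ in
the unit ball and $y$ in the simplex with $\max_i(Av)_i+\|A^Ty\|\le\varepsilon$. It uses
$\tilde O(\varepsilon^{-2/3})$ products $(Av',A^Ty')$, with $v'$ in the ball and $y'$ in
the simplex.
\end{lemma}

Assumption \ref{as:1} gives
\begin{equation}\label{eq:frob}
\|J(x)\|_F\le\sqrt nG,\qquad \|J(x)-J(x')\|_F\le\sqrt nL\|x-x'\|.
\end{equation}
The function $f(x,y)+L\|x-a\|^2$ is $L$-strongly convex in $x$ and concave in $y$ on the
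compact set $\Y$. It therefore has a saddle point, whose first component is $\hat x(a)$.

\subsection{Convergence Analysis of the SecGDA Algorithm}
Let $\bar F(x)=\max_{y\in\Y}\{\ip y{c(x)}-\bar\psi(y)\}$. Assumption \ref{as:2} gives
$0\le F-\bar F\le Lr^2/2$. Let $z^*(a)=(x^*(a),y^*(a))$ be the saddle point of
$\ip y{c(x)}-\bar\psi(y)+L\|x-a\|^2$. Adding the strong convexity inequalities at the
minimizers $\hat x(a)$ and $x^*(a)$ gives $L\|\hat x(a)-x^*(a)\|^2\le Lr^2/2$. Hence
\begin{equation}\label{eq:bias}
\|\hat x(a)-x^*(a)\|\le r .
\end{equation}
With $\iota$ denoting an indicator function, $z^*(a)$ is the zero of
\[
\mathcal T_a(z)=g(z)+\partial\big[L\|x-a\|^2+\bar\psi(y)+\iota_{\X\times\Y}(z)\big].
\]
The map $g(z)+(Lx,0)$ is monotone, because $\ip y{c(x)}+\frac L2\|x\|^2$ is convex-concave.
Thus $\mathcal T_a$ is $1$-strongly monotone in $\|\cdot\|_\Lambda$. Since $\mathcal T_a$
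and $\mathcal T_{a'}$ differ by the constant $(2L(a'-a),0)$,
\begin{equation}\label{eq:sens}
\|z^*(a)-z^*(a')\|_\Lambda\le2\sqrt L\|a-a'\|.
\end{equation}
We abbreviate $z^*(a_t)$ by $z_t^*=(x_t^*,y_t^*)$.

\begin{lemma}\label{lem:move}
For all $t$ we have $\|z_t-z_t^*\|_\Lambda\le\sqrt Lr$. In a moving step,
\begin{equation}\label{eq:contr}
\|z_{t+1}-z_t^*\|_\Lambda\le\Big(1-\frac1{2\tau}\Big)\|z_t-z_t^*\|_\Lambda .
\end{equation}
\end{lemma}
\begin{proof}
The initialization gives $z_1=z_1^*$. Assume the first claim at time $t$. A learning step
changes neither $z_t$ nor $a_t$, so consider a moving step.

We have $x_t^*\in\X_t$. Replacing $\X$ by $\X_t$ in $\mathcal T_{a_t}$ therefore gives a
$1$-strongly monotone operator $\mathcal T$ with the same zero. The optimality conditions
of \eqref{eq:model} say that $v:=e-\tau\Lambda h\in\mathcal T(\tilde z_t)$. Put
$z'=\tilde z_t-\Lambda^{-1}e/\tau=z_t-\Lambda^{-1}v/\tau$. The test in line 5 gives
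$\|z'-\tilde z_t\|_\Lambda\le\frac12\|h\|_\Lambda$. Hence
\begin{align*}
\|z'-z_t^*\|_\Lambda^2
&=\|z_t-z_t^*\|_\Lambda^2-\frac2\tau\ip v{\tilde z_t-z_t^*}
+\|z'-\tilde z_t\|_\Lambda^2-\|h\|_\Lambda^2\\
&\le\|z_t-z_t^*\|_\Lambda^2-\frac2\tau\|\tilde z_t-z_t^*\|_\Lambda^2-\frac34\|h\|_\Lambda^2
\le\Big(1-\frac1\tau\Big)\|z_t-z_t^*\|_\Lambda^2 ,
\end{align*}
where the last step uses $\tau\ge4$. The projection acts blockwise, so it is nonexpansive
in $\|\cdot\|_\Lambda$. This proves \eqref{eq:contr}. The anchor moves by at most
$r/(4\tau)$, so \eqref{eq:sens} gives $\|z_{t+1}^*-z_t^*\|_\Lambda\le\sqrt Lr/(2\tau)$.
This completes the induction.
\end{proof}

\begin{lemma}\label{lem:learn}
If an initial segment of the run contains $N_{\rm m}$ moving steps, it contains at most
$N_{\rm m}+G\tau/(Lr)$ learning steps.
\end{lemma}
\begin{proof}
Put $J_*=J(x_t^*)$ and define the Lyapunov function $\Phi_t=\|J_*-M_t\|_F^2/n$. By
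\eqref{eq:frob}, $\Phi_1\le G^2$ and $\Phi_t\le4G^2$.

Consider a learning step, and let $\xi=g(\tilde z_t)-g(z_t)-\mathsf S_{J_*}h$. Its blocks are
\[
\xi_x=(J(\tilde x_t)-J(x_t))^T\tilde y_t+(J(x_t)-J_*)^Th_y,\qquad
\xi_y=-\int_0^1(J(x_t+sh_x)-J_*)h_x\,ds .
\]
Since $\|x_t-x_t^*\|\le r$ and $\|h_x\|\le r$, we get
$\|\xi_x\|\le L\|h_x\|+\sqrt nLr\|h_y\|$ and $\|\xi_y\|\le2\sqrt nLr\|h_x\|$. Therefore
\[
\|\xi\|_{\Lambda^{-1}}\le\big(1+2r\sqrt{L/\mu}\big)\|h\|_\Lambda
\le\frac\tau4\|h\|_\Lambda\le\frac12\|e\|_{\Lambda^{-1}}.
\]
Rescale by $\hat h=\Lambda^{1/2}h$, $\hat e=\Lambda^{-1/2}e$, $\hat\xi=\Lambda^{-1/2}\xi$
and $E=(J_*-M_t)/\sqrt{L\mu n}$. Then $\hat e=\mathsf S_E\hat h+\hat\xi$. Before the
projection, line 6 replaces $E$ by $E-U/(2\|\hat h\|^2)$, where
$U=\hat h_y\hat e_x^T-\hat e_y\hat h_x^T$. We have
\[
\ip EU=\ip{\mathsf S_E\hat h}{\hat e}\ge\tfrac12\|\hat e\|^2,\qquad
\|U\|_F\le\|\hat h\|\|\hat e\| .
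\]
So $\|E\|_F^2$ decreases by at least $\|\hat e\|^2/(4\|\hat h\|^2)\ge\tau^2/16$. The
projection is onto a ball containing $J_*$. Thus $\Phi_{t+1}\le\Phi_t-L\mu\tau^2/16$.

In a moving step, $\|x_{t+1}^*-x_t^*\|\le r/(2\tau)$. By \eqref{eq:frob}, $\sqrt{\Phi_t}$
changes by at most $Lr/(2\tau)$, so $\Phi_{t+1}\le\Phi_t+2GLr/\tau$. The number of learning
steps is therefore at most
\[
\frac{16}{L\mu\tau^2}\Big(G^2+\frac{2GLr}\tau N_{\rm m}\Big)
=\frac{16Gr}{\mu\tau^3}\Big(\frac{G\tau}{Lr}+2N_{\rm m}\Big).
\]
The claim follows from $\tau^3\ge64Gr/\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
Let $s=r/(4\tau)$. Since $\|a_1-x_1\|\le G/(2L)$, the anchor reaches $x_1$ within
$\lceil G/(2Ls)\rceil$ moving steps. From then on it stays in $\X$.

Let $\mathcal E(a)=\min_{x\in\X}\{\bar F(x)+L\|x-a\|^2\}$. In line 10, $a_{t+1}=a_t+su$,
where $u$ is the unit vector from $a_t$ toward $x_{t+1}$. Lemma \ref{lem:move} gives
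$\|x_{t+1}-x_t^*\|\le r$, so $\ip u{x_t^*-a_t}\ge r$. Hence
\[
\mathcal E(a_{t+1})-\mathcal E(a_t)\le L\|x_t^*-a_{t+1}\|^2-L\|x_t^*-a_t\|^2
\le-2Lsr+Ls^2\le-Lsr .
\]
Also $\mathcal E(x_1)-\inf\mathcal E\le\Delta+Lr^2/2$. Since
$1\le G/\epsilon\le L\Delta/\epsilon^2$, there are $O(\tau L\Delta/\epsilon^2)$ moving steps.
By Lemma \ref{lem:learn}, the same bound holds for all steps. Each step makes two queries.

At termination, $\|a_t-x_t^*\|\le3r$. By \eqref{eq:bias}, $\St(a_t)\le8Lr\le\epsilon$.

It remains to bound $\tau$. Let $q=\epsilon^2/(L\lambda+\alpha\epsilon^2)$. Then
$\tau=O(1+\sqrt q+(Gq/\epsilon)^{1/3})$. The hypothesis $q\le G^2/\epsilon^2$ gives
$\sqrt q\le(Gq/\epsilon)^{1/3}$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
Here $\bar F=F$ and $\lambda>0$. The maximizer $y(x)$ of $f(x,\cdot)$ is
$\sqrt nG/(\lambda n)$-Lipschitz. Hence $\nabla F(x)=J(x)^Ty(x)$ is $L\kappa$-Lipschitz,
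and $\mathcal G$ is $3L\kappa$-Lipschitz.

Let $a$ be the frozen anchor and $x^*=x^*(a)$. The vector $2L(a-x^*)-\nabla F(x^*)$ is
normal to $\X$ at $x^*$. So $\|\mathcal G(x^*)\|\le2L\|a-x^*\|\le6Lr$. By \eqref{eq:contr},
the last iterate has $\|x-x^*\|\le r/\kappa$. Thus $\|\mathcal G(x)\|\le9Lr\le\epsilon$.

Lemma \ref{lem:learn} still applies. Finally $\kappa\le1+(G/\epsilon)^4$, so
$\ln\kappa=O(L\Delta/\epsilon^2)$, and $G\epsilon/(L\lambda)\le\kappa\epsilon/G$.
\end{proof}

\subsection{Convergence Analysis of the SkGDA Algorithm}
Apply Lemma \ref{lem:dev} to $K=\{J(\bar x)^Tq:\|q\|_1\le1\}$, conditionally on the past.
This set has radius at most $G$ and Gaussian width at most $G\sqrt{2\ln(2n)}$. For large $C$,
the deviation is at most $\theta/3$ for all of the at most $T$ sketches, with probability at
least $1-\zeta$. Line 5 and the bound $L\|x_t-\bar x\|\le\theta/3$ each contribute another
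$\theta/3$. On this event, which we assume from now on,
\begin{equation}\label{eq:sk}
\big|\|Y^Tq\|-\|J(x_t)^Tq\|\big|\le\theta\|q\|_1\qquad\text{for all }q\in\R^n\text{ and all }t.
\end{equation}

\begin{lemma}\label{lem:inner}
Let $y^*$ minimize $D_t$ on $\Y$. For large $C$, the point $y$ in line 15 of Algorithm
\ref{alg:2} satisfies $\|J(x_t)^T(y-y^*)\|\le\epsilon/100$.
\end{lemma}
\begin{proof}
Write $J=J(x_t)$ and $\|q\|_\circ^2=2\|Y^Tq\|^2+2\theta^2\|q\|_1^2$. By \eqref{eq:sk},
$\|J^Tq\|\le\|q\|_\circ$. By Pinsker's inequality, $\omega$ is $1$-strongly convex in
$\|\cdot\|_\circ$. Also $\omega\ge0$.

Consider one pass. Put $\sigma_i=i/2$ and $\Sigma_i=i(i+1)/4$, so that
$\eta_i=\sigma_i/\Sigma_i$ and $\sigma_i^2\le\Sigma_i$. Define
\[
\ell_i(u)=D_t(u)-\tfrac12\|J^T(u-p^i)\|^2,\qquad
\tilde\ell_i(u)=\ell_i(u)+\ip{w^i-JJ^Tp^i}u .
\]
Then $\ell_i$ is convex and $\ell_i\le D_t$. On $\Y$ we have
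$|\tilde\ell_i-\ell_i|\le\varepsilon:=\epsilon^2/C$. The point $u^i$ minimizes
$\omega+\sum_{j\le i}\sigma_j\tilde\ell_j$; let $m_i$ be the minimum value. Strong convexity gives
\[
m_i\ge m_{i-1}+\tfrac12\|u^i-u^{i-1}\|_\circ^2+\sigma_i\ell_i(u^i)-\sigma_i\varepsilon .
\]
Convexity of $\ell_i$ and the identity $y^i-p^i=\eta_i(u^i-u^{i-1})$ give
\[
\Sigma_iD_t(y^i)\le\Sigma_{i-1}D_t(y^{i-1})+\sigma_i\ell_i(u^i)+\tfrac12\|u^i-u^{i-1}\|_\circ^2 .
\]
Summing, we obtain
$\Sigma_ND_t(y^N)\le m_N+\Sigma_N\varepsilon\le\omega(y^*)+\Sigma_N(D_t(y^*)+2\varepsilon)$.

Optimality of $y^*$ gives $\frac12\|J^T(y^N-y^*)\|^2\le D_t(y^N)-D_t(y^*)$. By \eqref{eq:sk},
$\omega(y^*)\le2\|J^T(y^0-y^*)\|^2+2\theta^2(4+\ln n)$. With \eqref{eq:par2}, these imply
\[
\|J^T(y^N-y^*)\|^2\le\frac{O(1)}C\Big(\frac\epsilon G\|J^T(y^0-y^*)\|^2+\epsilon^2\Big).
\]
The squared error starts at most at $4G^2$. It is $O(G\epsilon/C)$ after one pass and
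$O(\epsilon^2/C)$ after two.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
We compare the step with the proximal point, as in \citet{dd}. Let
\[
F_t(x)=\max_{y\in\Y}\{\ip y{c(x_t)+J(x_t)(x-x_t)}-\psi(y)\}.
\]
This function is convex, and $|F_t(x)-F(x)|\le\frac L2\|x-x_t\|^2$. By duality,
$x^+=x_t-J(x_t)^Ty^*/(3L)$ minimizes $F_t+\frac{3L}2\|\cdot-x_t\|^2$. Put
$\hat x=\hat x(x_t)$ and $\varrho=\|\hat x-x_t\|$. Strong convexity gives
\begin{align*}
F_t(x^+)+\tfrac{3L}2\|x^+-x_t\|^2+\tfrac{3L}2\|x^+-\hat x\|^2&\le F_t(\hat x)+\tfrac{3L}2\varrho^2,\\
F(\hat x)+L\varrho^2+\tfrac L2\|x^+-\hat x\|^2&\le F(x^+)+L\|x^+-x_t\|^2 .
\end{align*}
Adding them yields $\|x^+-\hat x\|^2\le\varrho^2/2$. By Lemma \ref{lem:inner},
\[
\|x_{t+1}-\hat x\|\le\frac{\varrho}{\sqrt2}+\frac{\epsilon}{300L}.
\]
Let $d_t=\|x_{t+1}-x_t\|$. If $d_t\le\epsilon/(8L)$, the triangle inequality gives
$\varrho\le\epsilon/(2L)$, so $\St(x_t)\le\epsilon$.

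Otherwise it gives $\varrho\ge0.07\epsilon/L$. Then $\|x_{t+1}-\hat x\|\le0.76\varrho$ and
$d_t\le2\varrho$. The envelope $\min_x\{F(x)+L\|x-a\|^2\}$ therefore decreases, from $a=x_t$
to $a=x_{t+1}$, by at least $L\varrho^2-L\|x_{t+1}-\hat x\|^2\ge Ld_t^2/10$. Over the steps
that do not stop, $\sum d_t^2\le10\Delta/L$. So there are at most $T-1$ of them, and
$\sum d_t\le80\Delta/\epsilon$.

It follows that there are at most $1+240L\Delta/(\epsilon\theta)$ sketches. The number of
queries is $O(TN+m+mL\Delta/(\epsilon\theta))$, which is the stated bound.
\end{proof}

\subsection{Lower Bound for Deterministic Algorithms}
The hard instance has $E$ \emph{epochs} of $S$ \emph{stages} each. A stage is a linear chain
that takes about $k$ queries to cross. The Lipschitz bound leaves room in the Jacobian for
one epoch only. A \emph{clock} variable therefore travels a distance $R\asymp S$ between
epochs, switching one off and the next on. We first work in units where smoothness and
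accuracy are absolute constants, with penalty $\psi_{\lambda'}$. The integers $S,E\ge1$ and
the number $\lambda'\ge0$ are chosen at the end.

Fix a $C^\infty$ function $\phi$ that equals $1$ on $(-\infty,\frac12]$, equals $0$ on
$[1,\infty)$, and strictly decreases in between. We use two elementary facts.
\begin{itemize}
\item[(F1)] A nonnegative $C^1$ function has zero gradient wherever it vanishes.
\item[(F2)] If several $C$-smooth functions vanish with their gradients outside pairwise
disjoint sets, their sum is $2C$-smooth. Indeed, any two points involve at most two terms.
\end{itemize}

\paragraph{Stages.}
For $k\ge1$, a stage variable is $w=(w^0,\dots,w^{k+1})$, with $w^{\rm in}=w^0$ and
$w^{\rm out}=w^{k+1}$. Define a unit vector $b$ and a matrix $A$ by
\[
b=\frac1{\sqrt3}\big(1,k^{-1/2},\dots,k^{-1/2},1\big),\qquad
(Aw)_l=\sqrt{k+1}\Big(\frac{w^{l-1}}{b^{l-1}}-\frac{w^l}{b^l}\Big),\quad1\le l\le k+1 .
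\]
For $k=0$, let $w=w^{\rm in}=w^{\rm out}$ be a scalar, let $b=1$, and let $A$ have no rows.
Write $w=ub+q$ with $q\perp b$. Then
\begin{equation}\label{eq:A}
Ab=0,\qquad\|A\|\le5k,\qquad\|Aw\|\ge\|q\|.
\end{equation}
For the last bound, Cauchy--Schwarz gives $|w^l/b^l-w^0/b^0|\le\|Aw\|$ for every $l$, so
$\|w-(w^0/b^0)b\|\le\|Aw\|$. Define
\[
W(w)=1+\tfrac12\|w\|^2-Q(w),\qquad
Q(w)=\phi\Big(\frac{2\|q\|}u\Big)\int_0^u2\min\{t,1\}\,dt\quad(u>0),
\]
and $Q(w)=0$ for $u\le0$.

\begin{lemma}\label{lem:W}
The function $W$ is $O(1)$-smooth and has the following properties.
\begin{itemize}
\item[(a)] $0\le W(w)\le1+\frac12\|w\|^2$.
\item[(b)] $\ip{\nabla W(w)}w\ge\|w\|^2-2\|w\|$ and $\ip{\nabla W(w)}q\ge\|q\|^2$.
\item[(c)] $\ip{\nabla W(ub)}b$ equals $-|u|$ for $u\le1$ and $u-2$ for $u\ge1$.
\item[(d)] If $w^{\rm out}=0$, then $\nabla W(w)=w$.
\end{itemize}
\end{lemma}
\begin{proof}
The first factor of $Q$ is homogeneous of degree zero and varies only where
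$u/4\le\|q\|\le u/2$. Its first two derivatives are thus $O(1/u)$ and $O(1/u^2)$. The second
factor and its first two derivatives are at most $u^2$, $2u$ and $2$. Moreover $Q$ vanishes
near each nonzero point with $u\le0$, and $\nabla Q\to0$ at the origin. This proves smoothness.

Part (c) is a direct computation. It shows that $W(ub)\ge W(2b)=0$, and $W(w)\ge W(ub)$ gives
(a). For (b), homogeneity gives $\ip{\nabla Q}w\le2\|w\|$, and monotonicity of $\phi$ gives
$\ip{\nabla Q}q\le0$. For (d), $w^{\rm out}=0$ implies $u^2\le\frac23\|w\|^2$, that is,
$u^2\le2\|q\|^2$. Hence $Q(w)=0$, and (F1) applies.
\end{proof}

\paragraph{Epochs.}
Epoch $e$ has stage variables $w_e=(w_{e,1},\dots,w_{e,S})$ and a clock $s_e\in\R$. The
vector $x$ collects all of these. For $R\ge1$, set $s_0=3R$ and define the gate
\[
\gamma_e(s)=\Big(1-\phi\Big(\frac{s_{e-1}}{2R}\Big)\Big)^2\,
\phi\Big(\frac{\|(s_e,\dots,s_E)_+\|}R\Big),
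\]
where $(\cdot)_+$ is the entrywise positive part. A positive gate requires $s_{e-1}>R$ and
$s_i<R$ for all $i\ge e$. So at most one gate is positive. Each gate is $O(1/R)$-Lipschitz
and $O(1/R^2)$-smooth.

The next function pushes the stage that follows the last finished one. Treat the clock as a
scalar stage $w_{e,S+1}=s_e$, put $w_{e,0}^{\rm out}=1$, and let
\[
K_e=\sum_{j=1}^{S+1}\big(1-\phi(w_{e,j-1}^{\rm out})\big)\,
\phi\big(2\|(w_{e,j},\dots,w_{e,S+1})\|\big)\,w_{e,j}^{\rm in}.
\]
The coefficient of $w_{e,j}^{\rm in}$ is positive only if $w_{e,j-1}^{\rm out}>\frac12$ and
$\|(w_{e,j},\dots,w_{e,S+1})\|<\frac12$. These conditions are mutually exclusive for
different $j$. Hence $|K_e|\le\frac12$, and $K_e$ is $O(1)$-Lipschitz and $O(1)$-smooth by
(F1) and (F2).

Let $C_1\ge1$ be an absolute constant that bounds $|\phi'|$, the smoothness constant of $W$,
and $\|\nabla\sum_e\gamma_eK_e\|$ for all $R\ge1$. Set
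\[
R=400C_1^2S,\qquad\delta=\frac1{100C_1^2},\qquad\eta=\frac\delta{10},\qquad
C_2=\frac{240C_1}\delta,
\]
\begin{equation}\label{eq:k}
B=\min\Big\{S,\Big\lfloor\frac1{2\alpha}\Big\rfloor\Big\},\qquad
\beta=C_2\max\{1,\sqrt{\lambda'B}\},\qquad
k=\Big\lfloor\Big(\frac{R^2B}{100\beta^2S}\Big)^{1/3}\Big\rfloor ,
\end{equation}
with $B=S$ if $\alpha=0$. Define $V$ and $P$ by $V(0)=P(0)=0$ and
\[
V'(s)=-\min\{1,|s|,(3R-s)_+\},\qquad P'(t)=\min\{1,(t-3\sqrt S)_+\}.
\]
For an epoch vector $w$, let
\[
H(w)=\sum_{j=1}^SW(w_j),\qquad
\rho(w)=\frac w{\|w\|}\int_0^{\|w\|}\phi(t/R)\,dt,\quad\rho(0)=0 .
\]
The map $\rho$ is the identity for $\|w\|\le R/2$, and $\|\rho(w)\|\le R$. Its Jacobian has
norm at most $1$ and is $O(1/R)$-Lipschitz.

\paragraph{Losses.}
Introduce a dual variable $\pi_{e,j}^l$ for each row $l$ of $A$ in each stage. Let
\[
\Gamma(x,\pi)=\sum_{e=1}^E\Big\{V(s_e)+P(\|w_e\|)+\gamma_e(s)\Big[H(\rho(w_e))-\delta K_e
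+\beta\sum_{j=1}^S\ip{\pi_{e,j}}{A\rho(w_e)_j}\Big]\Big\}.
\]
Order the variables of a stage as $w^0,\pi^1,w^1,\dots,\pi^{k+1},w^{k+1}$ (only $w$ if $k=0$).
List the stages of epoch $1$, then $s_1$, then the stages of epoch $2$, and so on. The list
has length $N\ge ES(k+1)+1$ and ends with $s_E$.

Let $n=8N^3B$, and split $\{1,\dots,n\}$ into $B$ equal blocks. Assign the stages of each
epoch to blocks cyclically. To each dual variable we attach a vector $v\in[-1,1]^n$ supported
on the block of its stage. We call the family \emph{admissible} if
\begin{itemize}
\item each $v$ equals $\pm1$ on at least half of its block, and
\item each $v$ is orthogonal to $\mathbf 1$, to all earlier vectors, and to all entrywise
products of three earlier vectors (with repetitions allowed).
\end{itemize}
Let $\pi(y)$ have entries $\ip yv$, and define $f_i(x)=\Gamma(x,\pi(\mathbf e_i))$, where
$\mathbf e_i$ is the $i$th vertex of $\Pi$. Since $\Gamma$ is affine in $\pi$, we have
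$f(x,y)=\Gamma(x,\pi(y))-\psi_{\lambda'}(y)$.

\begin{lemma}\label{lem:class}
Let the family be admissible and $E\le R^2$. For an absolute constant $C_3\ge1$, every $f_i$
is $C_3$-smooth and $C_3R$-Lipschitz. Moreover $F(0)-\inf F\le4RE$.
\end{lemma}
\begin{proof}
An index $i$ meets at most $2S/B$ stages of an epoch. By \eqref{eq:A} and \eqref{eq:k}, the
linear form $w\mapsto\beta\sum_j\ip{\pi_{e,j}(\mathbf e_i)}{Aw_j}$ has squared norm at most
$\beta^2\cdot25k^2(k+1)\cdot2S/B\le R^2$.

On the ball of radius $R$, Lemma \ref{lem:W} gives $H=O(R^2)$ and $\|\nabla H\|=O(R)$. The
square bracket in $\Gamma$ is therefore bounded by $O(R^2)$, is $O(R)$-Lipschitz, and is
$O(1)$-smooth. Its product with $\gamma_e$ satisfies the same bounds, and so does the sum of
these products by (F1) and (F2). The terms $V$ and $P$ act on separate variables. Their sum is
$O(1)$-smooth and $\sqrt{2E}$-Lipschitz.

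Finally $F(0)=S$. Since $\pi(\mathbf 1/n)=0$, we have $F(x)\ge\Gamma(x,0)\ge-3RE-1$.
\end{proof}

\begin{lemma}\label{lem:chain}
If all variables at positions $t,t+1,\dots$ vanish, then the partial derivatives of $\Gamma$
at positions $t+1,t+2,\dots$ vanish.
\end{lemma}
\begin{proof}
Take a variable at a position greater than $t$. It vanishes, as do its predecessor and all
later variables. Differentiating a norm, or the scalar factor of $\rho$, in a vanishing
coordinate gives zero. It remains to check the other terms.

The derivative in $\pi^l$ is a combination of $w^{l-1}$ and $w^l$, so it vanishes.

For a stage coordinate, $H$ contributes zero by Lemma \ref{lem:W}(d). The coupling term
involves only the adjacent dual variables, which vanish. Since $\phi'(0)=0$, the function
$K_e$ can contribute only through a factor $w_{e,j}^{\rm in}$. For $j\ge2$ its coefficient
vanishes because $w_{e,j-1}^{\rm out}=0$. For $j=1$ the predecessor is $s_{e-1}=0$, so
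$\gamma_e=0$.

For a clock $s_e$, we have $V'(0)=0$, and all gates have zero derivative in $s_e$. The
coefficient of $s_e$ in $K_e$ vanishes because $w_{e,S}^{\rm out}=0$.
\end{proof}

\begin{lemma}\label{lem:detect}
Let the family be admissible. Let $Z=\beta\sum_va_vv$ be a linear combination of its vectors,
and let $a_I$ collect the coefficients that belong to one block $I$. If $y$ maximizes
$\ip yZ-\psi_{\lambda'}(y)$ on $\Y_\alpha$, then
\[
\ip yZ\ge\max\{0,\ C_2\|a_I\|/12-1\}.
\]
\end{lemma}
\begin{proof}
Since $\psi_{\lambda'}\ge0$, the value $\ip yZ$ is at least the objective at any feasible
point. The point $\mathbf 1/n$ gives the bound $0$.

Let $\mathbb E$ denote the average over $I$, and let $X=Z/\beta$ on $I$. Orthogonality gives
$\mathbb EX=0$ and $\frac12\|a_I\|^2\le\mathbb EX^2\le\|a_I\|^2$. Let $X'$ be a partial sum
whose coefficients have squared norm $\sigma^2$, and let $av$ be the next term. Since
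$\mathbb E[X'^3v]=0$,
\[
\mathbb E(X'+av)^4\le\mathbb EX'^4+6a^2\sigma^2+4|a|^3\sigma+a^4
\le\mathbb EX'^4+8a^2\sigma^2+3a^4 .
\]
By induction, $\mathbb EX^4\le4\|a_I\|^4$. H\"older's inequality now gives
$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge\|a_I\|/6$.

Define $p\in\Pi$, supported on $I$, by
$p_i=\big(1+\frac12(\operatorname{sign}X_i-\mathbb E\operatorname{sign}X)\big)/|I|$. Then
$p_i\le2B/n$, so $p\in\Y_\alpha$ and $n\|p-\mathbf 1/n\|^2\le2B$. Also
$\ip pZ=\frac\beta2\mathbb E|X|$. Take the feasible point $(1-t)\mathbf 1/n+tp$ with
$t=C_2/\beta\le1$. Its penalty is at most $\lambda'Bt^2\le1$, and its linear term is at least
$C_2\|a_I\|/12$.
\end{proof}

\begin{lemma}\label{lem:barrier}
Let the family be admissible and let $y$ maximize $f(x,\cdot)$ on $\Y_\alpha$. If $s_E\le R$,
then $\|\nabla_xf(x,y)\|>\eta$.
\end{lemma}
\begin{proof}
Suppose that $\|\nabla_xf(x,y)\|\le\eta$. Let $e\in\{1,\dots,E\}$ be the largest index with
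$s_{e-1}>R$. All gates other than $\gamma=\gamma_e$ vanish at $x$ with their gradients. Write
$w=w_e$, $w_j=u_jb+q_j$ and $q=(q_1,\dots,q_S)$. Keep $y$ fixed and let
$\ell(w)=\beta\sum_j\ip{\pi_{e,j}(y)}{Aw_j}$. This linear form has norm at most $R$, by the
proof of Lemma \ref{lem:class}, and $\ell(w)=\ell(q)$. Lemma \ref{lem:detect} gives
$\gamma\,\ell(\rho(w))\ge0$.

Dropping the terms $\delta\gamma_iK_i$ changes the gradient by at most $C_1\delta$. So
\[
\Gamma_0=\sum_{i=1}^E\big[V(s_i)+P(\|w_i\|)\big]+\gamma\,\big[H(\rho(w))+\ell(\rho(w))\big]
\]
satisfies $\|\nabla\Gamma_0(x)\|\le\eta+C_1\delta\le\delta':=0.02/C_1$. In the sum, $w_i$
denotes the vector of epoch $i$.

\emph{Step 1: the later clocks are near zero.}
For $i\ge e$ we have $s_i\le R$, so $V'(s_i)=-\min\{1,|s_i|\}$. The last term of $\Gamma_0$ has
nonpositive derivative in $s_i$. Indeed, this derivative is zero if $\gamma=0$. Otherwise the
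bracket is nonnegative and $\gamma$ is nonincreasing in $s_i$. Hence
$\|(s_e,\dots,s_E)\|\le\delta'$. In particular $\gamma=(1-\phi(s_{e-1}/2R))^2>0$, and so
$\ell(w)\ge0$.

\emph{Step 2: $w$ is bounded.}
If $\|w\|\ge2\sqrt S$, then also $\|\rho(w)\|\ge2\sqrt S$. Lemma \ref{lem:W}(b) and
differentiation along $w/\|w\|$ give
\begin{equation}\label{eq:rad}
P'(\|w\|)+\gamma\,\phi(\|w\|/R)\big(\|\rho(w)\|-2\sqrt S\big)\le\delta' .
\end{equation}
Both terms are nonnegative. So in all cases $\|w\|\le4\sqrt S<R/2$, and $\rho$ is the identity
near $w$. Differentiation along $q$ and Lemma \ref{lem:W}(b) now give
\begin{equation}\label{eq:q}
\gamma\big(\|q\|^2+\ell(w)\big)\le\delta'\|q\| .
\end{equation}

\emph{Step 3: the gate is fully open.}
Suppose $s_{e-1}<2R$. Then $e\ge2$, $V'(s_{e-1})=-1$ and
$\partial\gamma/\partial s_{e-1}\le C_1\sqrt\gamma/R$. We have $H(w)\le9S$. By \eqref{eq:q},
$\gamma\ell(w)^2\le\|w\|\cdot R\|w\|\le16RS$. Thus
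\[
\frac{\partial\Gamma_0}{\partial s_{e-1}}\le-1+\frac{C_1}R\big(9S+4\sqrt{RS}\big)\le-\frac12,
\]
a contradiction. So $\gamma=1$, which is its maximum, and $\nabla\gamma=0$.

\emph{Step 4: each stage is near $0$ or $2b$.}
With $\gamma=1$, inequality \eqref{eq:rad} gives $\|w\|<3\sqrt S$, so $P$ vanishes near $\|w\|$.
Inequality \eqref{eq:q} gives $\|q\|\le\delta'$ and $\ell(w)\le1$. Apply Lemma \ref{lem:detect}
to the block of stage $j$. Its coefficients include $Aw_j$, so \eqref{eq:A} gives
\begin{equation}\label{eq:qj}
\|q_j\|\le\frac{24}{C_2}=\frac{\delta}{10C_1}\qquad\text{for every }j .
\end{equation}
The derivative of $\Gamma_0$ along $b$ in stage $j$ is $\ip{\nabla W(w_j)}b$. It differs from
$\ip{\nabla W(u_jb)}b$ by at most $C_1\|q_j\|$. By Lemma \ref{lem:W}(c),
\[
\Big(\sum_j\operatorname{dist}(u_j,\{0,2\})^2\Big)^{1/2}\le\delta'+C_1\delta'\le0.04 .
\]
So $w$ is within $0.06$ of a point whose stages all equal $0$ or $2b$.

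\emph{Step 5: the push is not balanced.}
Let $j-1$ be the last stage near $2b$, with $j=1$ if there is none. If $j\ge2$, then
$w_{j-1}^{\rm out}\ge2/\sqrt3-0.06>1$. Also $\|(w_j,\dots,w_S,s_e)\|\le0.08$. Hence
$K_e=w_j^{\rm in}$ near $x$.

If $j\le S$, Lemma \ref{lem:W}(c) and \eqref{eq:qj} show that the derivative of $f(\cdot,y)$
along $b$ in stage $j$ is at most $\delta/10-\delta/\sqrt3<-\eta$. If $j=S+1$, the derivative
in $s_e$ is $V'(s_e)-\delta<-\eta$. Both cases contradict our supposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:4}]
\emph{Scaling.}
Put $\sigma=C_3\epsilon/(\eta L)$ and $\vartheta=\sigma\epsilon/\eta\asymp\epsilon^2/L$. Choose
\[
S=\Big\lfloor\frac{\eta G}{400C_1^2C_3\epsilon}\Big\rfloor,\qquad
E=\Big\lfloor\frac\Delta{4R\vartheta}\Big\rfloor,\qquad\lambda'=\frac\lambda\vartheta .
\]
The hypothesis on $\epsilon$ implies $\epsilon\le c_0G$. For small $c_0$, it gives $S\ge1$ and
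$1\le E\le R^2$. Let $d=2N$. For a matrix $U$ with $d$ rows and orthonormal columns, use the
losses $\vartheta f_i(U^Tx/\sigma)$. By Lemma \ref{lem:class}, they satisfy Assumptions
\ref{as:1} and \ref{as:3}. The scaled penalty is $\psi_\lambda$, and gradients are multiplied
by $\epsilon/\eta$.

We have $ES\asymp L\Delta/\epsilon^2$, $R^2/S\asymp G/\epsilon$ and
$\beta^2/B\asymp\alpha+\epsilon/G+L\lambda/\epsilon^2$. By \eqref{eq:k}, for small $c_0$ the
query budget in the theorem is at most $ES(k+1)\le N-1$. Also $N$, $n$ and $d$ are polynomial
in $G/\epsilon$.

\emph{Resisting oracle.}
Pad the run to $N$ queries $(x^t,y^t)$ by repeating the output with $y^t=\mathbf 1/n$. After
seeing query $t$, choose the vector attached to position $t$ as follows.

For a primal position, choose a unit column of $U$ orthogonal to the earlier columns and to
$x^1,\dots,x^t$. This is possible since $d=2N$.

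For a dual position, impose the orthogonality conditions of admissibility, together with
orthogonality to $y^1,\dots,y^t$. These are at most $4N^3$ homogeneous equations on a block of
size $8N^3$. Let $v$ be a vertex of the intersection of their solution space with the cube
$[-1,1]^{8N^3}$. At least half of its entries are $\pm1$, so the family is admissible.

At query $t$, all variables at positions $t,t+1,\dots$ vanish, whatever is chosen later. The
answer is determined by $U\nabla_x\Gamma$ and by the loss vector, which before scaling is
$\Gamma(x,0)\mathbf 1+\sum_v(\partial\Gamma/\partial\pi_v)\,v$. By Lemma \ref{lem:chain}, it
depends only on the first $t$ vectors. So the construction is well defined and consistent
with the final instance.

\emph{Conclusion.}
The output $x=x^N$ has $s_E=0$. Suppose $\St(x)\le\epsilon$. Then
$\|\hat x(x)-x\|\le\epsilon/(2L)\le\sigma$, so $s_E\le1\le R$ at $\hat x(x)$. The saddle point
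of the proximal problem supplies a maximizer $y$ of $f(\hat x(x),\cdot)$ with
$\|\nabla_xf(\hat x(x),y)\|=\St(x)\le\epsilon$. This contradicts Lemma \ref{lem:barrier}. If
$\lambda>0$, the same lemma applied at $x$ gives $\|\nabla F(x)\|>\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:1}]
Theorems \ref{th:3} and \ref{th:4}, with $\lambda=\alpha=0$, give the randomized upper bound
and the deterministic lower bound. We derive the deterministic upper bound from Lemma
\ref{lem:kos}.

Let $\varepsilon=\epsilon/8$ and $r=\varepsilon/L$. At the current point $x$, put
$b_i=(f_i(x)-F(x))/r\le0$. Keep the indices with $b_i\ge-2G$, and let $A=[J,b]$ have rows
$(\nabla f_i(x),b_i)$ for these indices. We claim that $\tilde O((G/\epsilon)^{2/3})$ queries
give $(u,t)$ in the unit ball and $y$ in the simplex with
\begin{equation}\label{eq:game}
\max_i\big(\ip{\nabla f_i(x)}u+tb_i\big)+\|A^Ty\|\le2\varepsilon .
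\end{equation}
Products with $A^T$ are exact, but products with $J$ come from finite differences. We make
the answers consistent with one nearby matrix as follows. Maintain an orthonormal basis
$u_1,u_2,\dots$ of the vectors that $J$ has been applied to. When $u_l$ appears, approximate
$Ju_l$. Project the approximation onto the affine set of vectors $w$ with
$\ip{y'}w=\ip{J^Ty'}{u_l}$ for all earlier requests $y'$, and call the result $w_l$. This set
contains $Ju_l$, so the error does not grow. Answer all requests with
$\tilde J=J+\sum_l(w_l-Ju_l)u_l^T$ in place of $J$. These products are computable, and later
terms do not change earlier answers. The deterministic solver therefore runs exactly as it
would on the final $\tilde J$. With accurate enough differences, the rows of $\tilde J-J$ have
norm at most $\varepsilon/2$. Applying Lemma \ref{lem:kos} to $[\tilde J,b]/(3G)$ with accuracy
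$\varepsilon/(3G)$ gives \eqref{eq:game}.

Suppose $\|A^Ty\|>3\varepsilon$. Since $b_i\le tb_i$, every kept index satisfies
$f_i(x+ru)\le F(x)-r\varepsilon+Lr^2/2$. Every other index satisfies $f_i(x+ru)\le F(x)-Gr$.
Moving to $x+ru$ thus lowers $F$ by at least $\varepsilon^2/(2L)$. This happens
$O(L\Delta/\epsilon^2)$ times.

Suppose $\|A^Ty\|\le3\varepsilon$, and put $\varrho=\|\hat x(x)-x\|$. Smoothness of
$\sum_iy_if_i$ and strong convexity of the proximal problem give
\[
F(x)-3r\varepsilon-3\varepsilon\varrho-\tfrac L2\varrho^2\le F(\hat x(x))
\le F(x)-\tfrac{3L}2\varrho^2 .
\]
Hence $\varrho\le4r$ and $\St(x)\le\epsilon$, so we output $x$.
\end{proof}

\end{document}
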